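\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal neuron counts for ReLU neural network\\ approximation to piecewise constant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many neurons a ReLU neural network (NN) with two hidden layers needs to approximate a piecewise constant function on $(0,1)^d$ with $L^p$ error $\eps^{1/p}$, assuming only that the discontinuity interface has finite measure. For $d\ge3$ and $1\le p<\infty$, the worst-case number is $\eps^{-(d-1)/2}$ up to a logarithmic factor, and no fixed depth has a better exponent. For $d=2$ and $p\ge2$, it is $\eps^{-(p+2)/(2p+2)+o(1)}$, even for Jordan curves, whereas three hidden layers need only $O(\eps^{-1/2})$ neurons. For every $p$, the least number of hidden layers that attains the optimal exponent is two when $d\ge3$ and three when $d=2$. The lower bounds allow arbitrary weights.
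\end{abstract}

\section{Introduction}

Let $\Omega=(0,1)^d$, $d\ge2$, and let $\Omega_1,\Omega_2$ be disjoint open subsets whose closures cover $\Omega$. The indicator function $\chi$ of $\Omega\setminus\bar\Omega_1$ satisfies
\begin{equation}\label{chi}
\chi=0\ \text{ in }\Omega_1,\qquad \chi=1\ \text{ in }\Omega_2,
\end{equation}
and jumps across the interface $\Gamma=\partial\Omega_1\cap\partial\Omega_2$. Our only hypothesis is that the $(d-1)$-dimensional Hausdorff measure $|\Gamma|$ is finite. Such functions describe decision regions and shocks, and their linear combinations give piecewise constant functions with several values. Given $1\le p<\infty$ and $\eps>0$, we look for a small ReLU NN function $\cN$ with
\begin{equation}\label{goal}
\|\chi-\cN\|_{L^p(\Omega)}\le\eps^{1/p}.
\end{equation}

Cai, Choi, and Liu \cite{CCL} asked how many hidden layers this requires, and how many neurons in each. They assumed that $\Gamma$ can be replaced by a polyhedral interface $\hat\Gamma$ at the cost of a volume $\eps$, and constructed a three-layer (two-hidden-layer) NN with error $C(|\hat\Gamma|)\eps^{1/p}$ \cite[Theorem 3.2]{CCL}. Their network has a second-layer neuron for each convex piece in a decomposition and a first-layer neuron for each face. The widths $n_1,n_2$ are not estimated in terms of $\eps$ and $|\Gamma|$, and no lower bound is proved.

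Quantitative bounds are available for deeper networks. For a $C^\beta$ interface, Petersen and Voigtlaender \cite{PV} reach \eqref{goal} with $O(\eps^{-(d-1)/\beta})$ nonzero weights and a depth depending on $\beta$ and $d$. Interfaces of Barron type are treated with three hidden layers in \cite{CPV}; see \cite{LCL} for interfaces of Minkowski dimension $d-1$ and \cite{KP} for o-minimal ones. A fully connected network with $N$ neurons can have about $N^2$ weights, and at a sufficiently large fixed depth this yields the rate $N^{-2s/d}$ for functions of smoothness $s$; see Yang \cite{Yang} and Nagler \cite{Nagler}. Yang's theorem, applied to $\chi\in W^{s,1}$ with $s\uparrow1$ and followed by thresholding, gives \eqref{goal} with $O(\eps^{-(d-1)/2-\eta})$ neurons for each $\eta>0$. The depth is not specified, and \cite{Yang} leaves the least depth for such rates open. Two hidden layers are known to interpolate $T$ data points with $O(\sqrt T)$ neurons \cite{YSJ}, but interpolation does not control the function between the points. They also represent every continuous piecewise linear function \cite{BHRSY,Zimmermann}, but those representations do not preserve the size of a deeper network.

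This paper gives quantitative answers to both questions of \cite{CCL}.
\begin{itemize}
\item[(1)] With no polyhedral assumption, two hidden layers achieve \eqref{goal} once $n_1\gtrsim\eps^{-1}$ and $n_1n_2\gtrsim\eps^{-(d-1)}$, up to logarithms (Theorem \ref{main}). The condition on the product is necessary (Theorem \ref{count}). For $d\ge3$ the two widths can be balanced, and $\eps^{-(d-1)/2}$ neurons suffice, up to logarithms. No fixed depth has a better exponent.
\item[(2)] In the plane, two hidden layers have a strictly worse exponent than three. For $p\ge2$ and $n_2\ge n_1$, the $p$th power of their worst-case error is $n_1^{-1}n_2^{-p/(p+2)}$, up to an arbitrarily small loss in the exponents (Theorem \ref{plane}).
\end{itemize}

Section \ref{s:NN} fixes the notation, and Section \ref{s:main} states the results. The construction behind (1) is carried out in Section \ref{s:cubes}, and the planar theorem is proved in Section \ref{s:plane}. Section \ref{s:ex} contains examples.

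\section{ReLU neural network functions}\label{s:NN}

Let $\sigma(t)=\max\{0,t\}$, applied componentwise. A $d$--$n_1$--$\cdots$--$n_L$--$1$ ReLU NN function is a composition
\[
\cN=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1
\]
with affine maps $A_l:\R^{n_{l-1}}\to\R^{n_l}$, where $n_0=d$ and $n_{L+1}=1$. It has $L$ hidden layers and $n_1+\dots+n_L$ neurons. We call it \emph{shallow} if $L=1$. As in \cite{CCL}, the zero sets of the nonconstant components of $A_1$ are the \emph{first-layer breaking hyperplanes}.

Positive constants $c,C$ depend only on $d$ and $p$, and on $L$ or $\eta$ where these occur. The normalized surface measure on $S^{d-1}$ is $d\omega$, and $\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}\,dx$ denotes a Fourier transform.

It is convenient to allow certain jumps in the first layer. Cut each coordinate interval $(0,1)$ into at most $k$ subintervals. A \emph{grid function} is a sum $u_1(x_1)+\dots+u_d(x_d)$ in which each $u_i$ is affine on each subinterval, but need not be continuous.

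\begin{lemma}\label{gridlemma}
Let $F$ be obtained from a ReLU NN function by adding a grid function to the input of each second-layer neuron, the grid being the same for all neurons. Then $F$ is a limit in $L^p(\Omega)$ of ReLU NN functions with $2dk$ additional first-layer neurons and the other widths unchanged.
\end{lemma}

\begin{proof}
Replace each $u_i$ by its linear interpolant on $[t-\delta,t+\delta]$ at every cut $t$. On $\Omega$, all the modified functions lie in the span of $1$, $\sigma(x_i)$, and the $\sigma(x_i-t\pm\delta)$. As $\delta\to0$, the resulting NN functions stay bounded and converge to $F$ almost everywhere.
\end{proof}

\section{Main results}\label{s:main}

For $P\ge1$, let $\cC(P)$ be the set of functions $\chi:\Omega\to\{0,1\}$ whose total variation satisfies $|D\chi|(\Omega)\le P$. The function \eqref{chi} belongs to $\cC(P)$ if $|\Gamma|\le P$ \cite[Proposition 3.62]{AFP}.

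For $\chi\in\cC(P)$, let $\chi_j$ be equal to the majority value of $\chi$ on each dyadic cube of side $2^{-j}$. Then
\begin{equation}\label{pixel}
\|\chi-\chi_j\|_{L^p(\Omega)}^p=\|\chi-\chi_j\|_{L^1(\Omega)}\le CP2^{-j},
\qquad |D\chi_j|(\Omega)\le CP.
\end{equation}
Indeed, on an open box $Q$ with sides comparable to $2^{-j}$, the Poincar\'e inequality bounds the volume on which $\chi$ takes its minority value by $C2^{-j}|D\chi|(Q)$. Summing over the dyadic cubes gives the first estimate. If $\chi_j$ jumps between two adjacent cubes, both values of $\chi$ occupy at least a quarter of the box $Q$ that they form, so $|D\chi|(Q)\ge c2^{-j(d-1)}$. This gives the second estimate.

The main step is to recognize an arbitrary union of cubes without spending a neuron on each cube.

\begin{lemma}\label{cubes}
Let $M,m\ge1$ be integers, let $\Lambda\ge\log(eM)$, and let $U\subset\Omega$ be a union of $T$ cubes of the uniform grid of mesh $1/M$. There is a $d$--$n_1$--$n_2$--$1$ ReLU NN function $\cN$ such that
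\[
n_1\le C\Big(M\Lambda^3+\frac{T\Lambda^2}{m}\Big),\qquad n_2\le Cm,\qquad
\|\one_U-\cN\|_{L^p(\Omega)}\le e^{-\Lambda}.
\]
\end{lemma}

Section \ref{s:cubes} is devoted to the proof.

\begin{theorem}\label{main}
Let $d\ge2$, $1\le p<\infty$, $0<\eps\le1$, and $\Lambda=\log(eP/\eps)$. There is a constant $C=C(d,p)$ such that, if
\begin{equation}\label{widths}
n_1\ge C\,\frac P\eps\,\Lambda^3,\qquad n_2\ge C\Lambda,\qquad n_1n_2\ge C\,\frac{P^d}{\eps^{d-1}}\,\Lambda^2,
\end{equation}
then every $\chi\in\cC(P)$ satisfies \eqref{goal} for some $d$--$n_1$--$n_2$--$1$ ReLU NN function $\cN$.
\end{theorem}

\begin{proof}
By \eqref{pixel}, there is $M=2^J\le CP/\eps$ with $\|\chi-\chi_J\|_{L^p(\Omega)}\le\eps^{1/p}/2$. Write
\[
\chi_J=\chi_0+\sum_{j=1}^J\big(\one_{U_j^+}-\one_{U_j^-}\big),\qquad U_j^\pm=\{\chi_j-\chi_{j-1}=\pm1\}.
\]
Here $\chi_0$ is constant, and by \eqref{pixel} each $U_j^\pm$ consists of at most $CP2^{j(d-1)}$ cubes of side $2^{-j}$. Fix $m\ge1$. Apply Lemma \ref{cubes} to $U_j^\pm$ with $\lceil m2^{(j-J)/2}\rceil$ in place of $m$ and a large constant multiple of $\Lambda$ in place of $\Lambda$. The $2J$ errors then sum to at most $\eps^{1/p}/2$. Place the networks in parallel. Summing geometric series shows that the two widths are at most
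\[
C\big(M\Lambda^3+PM^{d-1}\Lambda^2/m\big)\quad\text{and}\quad C(m+J).
\]
Taking $m=\lfloor cn_2\rfloor$ with a small $c$ finishes the proof.
\end{proof}

The last condition in \eqref{widths} is necessary up to the logarithm, at any fixed depth. The proof adapts the standard method of counting sign patterns on a shifted grid; compare \cite{Siegel}.

\begin{theorem}\label{count}
Let $d\ge2$ and $1\le p<\infty$. If an architecture with $L$ hidden layers and $W$ weights and biases achieves \eqref{goal} for every $\chi\in\cC(1)$, then $W\ge c\,\eps^{-(d-1)}$.
\end{theorem}

\begin{proof}
We may take $\eps$ small. Put $M=\lfloor2^{-p-3}5^{-d}/\eps\rfloor$ and $T=M^{d-1}$, and assume $W\le T$. Consider the cubes $(k+(\frac25,\frac35)^d)/M$ with $k\in\{0,\dots,M-1\}^d$. Any union of $T$ of them has perimeter $2d\,5^{1-d}<1$, and there are $\binom{M^d}{T}\ge M^T$ such unions.

For each union, choose $\cN$ satisfying \eqref{goal}. Then $\one_{\{\cN>1/2\}}$ differs from $\chi$ on a set of volume at most $2^p\eps$. For $s$ uniform in $(\frac25,\frac35)^d$, the expected number of points $(k+s)/M$ in this set is at most $(5M)^d2^p\eps\le T/8$. Hence there is one $s$ for which at least half of the unions have at most $T/4$ misclassified points. A Hamming ball of radius $T/4$ in $\{0,1\}^{M^d}$ has at most $(4eM)^{T/4}$ elements. The architecture therefore produces at least $\frac12M^T(4eM)^{-T/4}\ge M^{T/2}$ patterns on these points.

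On any $Q\ge W$ points, the number of patterns of $\one_{\{\cN>1/2\}}$ is at most $(CQW)^{(L+1)W}$. This is the growth function estimate in the proof of the VC-dimension upper bound of \cite{BHLM}. With $Q=M^d$, it gives $T\log M\le CW\log M$.
\end{proof}

For $d\ge3$ the cubes in this proof can be joined by thin tubes of negligible volume and surface area. The bound thus persists if $\Omega_1$ and $\Omega_2$ must be connected, as in \cite{CCL}.

For $d=2$, the first condition in \eqref{widths} does not allow both widths to be near $\eps^{-1/2}$. The next theorem shows that no other construction allows this either.

\begin{theorem}\label{plane}
Let $d=2$, $1\le p<\infty$, $q=\max\{p,2\}$, and $\gamma=q/(q+2)$.
\begin{itemize}
\item[(a)] If $p\ge2$, $n_2\ge n_1\ge C$, and $n_2\ge CP$, then for every $\chi\in\cC(P)$ there is a $2$--$n_1$--$n_2$--$1$ ReLU NN function $\cN$ with
\[
\|\chi-\cN\|_{L^p(\Omega)}^p\le CP^{1+\gamma}\,(n_1n_2^\gamma)^{-1}.
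\]
\item[(b)] For all $\eta>0$ and $n_1,n_2\ge1$, there is a Jordan domain in $\Omega$, with piecewise smooth boundary of length at most $1$, whose indicator function $\chi$ satisfies
\[
\|\chi-\cN\|_{L^p(\Omega)}^p\ge c(p,\eta)\,(n_1n_2^\gamma)^{-1-\eta}
\]
for every $2$--$n_1$--$n_2$--$1$ ReLU NN function $\cN$.
\item[(c)] For every $\chi\in\cC(P)$ and $0<\eps\le1$, some ReLU NN function with three hidden layers and at most $CP\eps^{-1/2}$ neurons satisfies \eqref{goal}.
\end{itemize}
\end{theorem}

The proof is in Section \ref{s:plane}. To collect the consequences, let $N_L(\eps)$ be the least number of neurons in an architecture with $L$ hidden layers that achieves \eqref{goal} for every $\chi\in\cC(1)$.

\begin{corollary}\label{cor}
Let $1\le p<\infty$ and $0<\eps\le1/2$. Then $N_1(\eps)\ge c\,\eps^{-(d-1)}$. If $d\ge3$ and $L\ge2$, then
\[
c\,\eps^{-(d-1)/2}\le N_L(\eps)\le C\eps^{-(d-1)/2}\times
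\begin{cases}\log^3(1/\eps),&d=3,\\ \log(1/\eps),&d\ge4.\end{cases}
\]
If $d=2$, then $c\,\eps^{-1/2}\le N_L(\eps)\le C\eps^{-1/2}$ for $L\ge3$, whereas, as $\eps\to0$,
\[
N_2(\eps)=\eps^{-\frac{p+2}{2p+2}+o(1)}\quad(p\ge2),\qquad N_2(\eps)\ge\eps^{-\frac23+o(1)}\quad(p<2).
\]
\end{corollary}

\begin{proof}
A network with $N$ neurons has $W\le CN^2$, and $W\le CN$ if it is shallow. So the lower bounds follow from Theorems \ref{count} and \ref{plane}(b). For the upper bounds, take $n_1=n_2$ in Theorems \ref{main} and \ref{plane}(a), and use Theorem \ref{plane}(c). Each further layer costs two neurons, since $t=\sigma(t)-\sigma(-t)$.
\end{proof}

\begin{remark}
We do not know whether the logarithms are needed, nor the exponent of $N_2$ when $d=2$ and $p<2$. Our two-hidden-layer networks are chosen at random and, unlike those of \cite{CCL}, are not given by a closed formula. We make no claim about the size of their weights or about overshooting.
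\end{remark}

\section{Proof of Lemma \ref{cubes}}\label{s:cubes}

We may assume $m\le T$, so that $m\le T\le e^{d\Lambda}$. Dilate $\Omega$ to $(0,M)^d$, so that the cubes have side one, and let $S$ be the set of centers of the cubes of $U$. We will give the cubes $m$ colors and recognize each color with four second-layer neurons. All colors share one random first layer. Sampling ridge functions goes back to Maurey and Barron \cite{Barron}, and random layers were used to memorize finite sets in \cite{Vershynin}. Here the sampling density is adapted to $S$, which makes the estimates independent of how the cubes are arranged.

\subsection{A localized kernel}

Fix a compactly supported, continuous, piecewise linear function $\psi$ such that
\[
\psi=1\ \text{ on }[-1-\sqrt d,\,1+\sqrt d],\qquad \int t^l\psi(t)\,dt=0\quad(0\le l\le d).
\]
To obtain one, add to a trapezoid a combination of $d+1$ distant translates of a hat function; the coefficients solve a Vandermonde system. Set
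\[
\bar\psi(t)=\frac12\int_{-1}^1\psi(t-\tau)\,d\tau,\qquad K(z)=\int_{S^{d-1}}\bar\psi(\omega\cdot z)\,d\omega.
\]
Then $K(z)=1$ for $|z|\le\sqrt d$. Since $\bar\psi$ has the same vanishing moments as $\psi$, Taylor expansion gives, for large $|z|$,
\[
K(z)=\frac{c_d}{|z|}\int\bar\psi(t)\Big(1-\frac{t^2}{|z|^2}\Big)^{(d-3)/2}dt=O(|z|^{-d-2}).
\]
Hence there is an integer $A=A(d)$ with
\begin{equation}\label{tail}
\sum_{k\in\mathbb Z^d\setminus\{0\}}|K(z+Ak)|\le\frac16\qquad\text{for }z\in[-\tfrac12,\tfrac12]^d.
\end{equation}
Split the grid cubes into $A^d$ classes according to their lower corners modulo $A$. It suffices to treat each class separately, with accuracy $A^{-d}e^{-\Lambda}$. We therefore assume that all cubes of $U$ have lower corners congruent to one vector $r$. Let
\[
g(x)=\#\{i:\lfloor x_i\rfloor\not\equiv r_i \pmod A\}.
\]
This grid function vanishes on the cubes of the class and is at least $1$ on all other cubes.

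\subsection{Colors and signs}

Put $D=\sqrt d\,M+1$ and $\Sigma=S^{d-1}\times[-D,D]$. For $s=(\omega,t)\in\Sigma$, define
\[
S(s)=\{y\in S:|\omega\cdot y-t|\le1\},\qquad \rho(s)=\Lambda+\frac{\#S(s)}m .
\]
Then
\begin{equation}\label{Z}
Z:=\int_\Sigma\rho\,d\omega\,dt=2D\Lambda+\frac{2T}m .
\end{equation}
We claim that the points $y\in S$ can be given colors $j(y)\in\{1,\dots,m\}$ and signs $e_y\in\{\pm1\}$ so that
\begin{equation}\label{disc}
c_j(s):=\sum_{y\in S(s),\ j(y)=j}e_y\quad\text{satisfies}\quad c_j(s)^2\le C\Lambda\rho(s)\quad\text{for all }j\text{ and }s.
\end{equation}
Choose all colors and signs independently and uniformly. Each $c_j(s)$ is a sum of independent centered variables bounded by $1$, with total variance $\#S(s)/m$. By Bernstein's inequality, for $C_0\ge1$, the probability that $|c_j(s)|>C_0\sqrt{\Lambda\rho(s)}$ is at most $2e^{-cC_0\Lambda}$. This event depends on $s$ only through the set $S(s)$. That set is constant on each face of the arrangement of the $2T$ hyperplanes $\omega\cdot y-t=\pm1$ in $\R^{d+1}$, so it takes at most $CT^{d+1}$ values. Since $m\le T\le e^{d\Lambda}$, a union bound with $C_0$ large proves the claim. Fix such colors and signs.

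\subsection{The first hidden layer}

Let $n=\lceil C_1Z\Lambda^2\rceil$, where $C_1$ is a large constant. Draw $s_i=(\omega_i,t_i)$, $i=1,\dots,n$, independently from $\Sigma$ with density $\rho/Z$, and set
\[
f_j(x)=\frac Z{2n}\sum_{i=1}^n\frac{c_j(s_i)}{\rho(s_i)}\,\psi(\omega_i\cdot x-t_i),\qquad j=1,\dots,m.
\]
All the $f_j$ are linear combinations of the same $Cn$ first-layer neurons. The definitions of $c_j$ and $K$ give
\begin{equation}\label{mean}
\E f_j(x)=\frac12\int_\Sigma c_j(s)\,\psi(\omega\cdot x-t)\,d\omega\,dt=\sum_{y\in S,\ j(y)=j}e_yK(x-y).
\end{equation}
By \eqref{disc} and $\rho\ge\Lambda$, each term of $f_j(x)$ is bounded by $CZ/n$. Moreover,
\[
\operatorname{Var}f_j(x)\le\frac Z{4n}\int_\Sigma\frac{c_j(s)^2}{\rho(s)}\,\psi(\omega\cdot x-t)^2\,d\omega\,dt\le\frac{CZ\Lambda}n .
\]
Bernstein's inequality shows that $|f_j(x)-\E f_j(x)|>1/6$ has probability at most $2e^{-cC_1\Lambda}$. By Fubini's theorem, we can fix the $s_i$ so that the set $X$ of points $x\in(0,M)^d$ where this happens for some $j$ satisfies
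\begin{equation}\label{X}
|X|\le2me^{-cC_1\Lambda}M^d.
\end{equation}

\subsection{The second hidden layer}

Let $\tau(t)=\sigma(3t-1)-\sigma(3t-2)$, which is $0$ for $t\le1/3$ and $1$ for $t\ge2/3$. With $B=\max_j\|f_j\|_\infty$, define
\[
F=\sum_{j=1}^m\big[\tau(f_j-Bg)+\tau(-f_j-Bg)\big].
\]
If $g(x)\ge1$, then $F(x)=0=\one_U(x)$. Suppose that $g(x)=0$ and $x\notin X$, and let $y$ be the center of the cube containing $x$. By \eqref{tail} and \eqref{mean}, we have $|f_j(x)-e_y|\le1/3$ if $y\in S$ and $j(y)=j$, and $|f_j(x)|\le1/3$ otherwise. Thus $F=\one_U$ almost everywhere outside $X$, and $0\le F\le m$ everywhere.

After undoing the dilation, \eqref{X} gives $\|\one_U-F\|_{L^p(\Omega)}^p\le2m^{p+1}e^{-cC_1\Lambda}$. This is less than $(A^{-d}e^{-\Lambda})^p$ if $C_1=C_1(d,p)$ is large. Lemma \ref{gridlemma} replaces $F$ by a ReLU NN function with widths $Cn+2dM$ and $4m$. In view of \eqref{Z}, Lemma \ref{cubes} follows. \qed

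\section{Proof of Theorem \ref{plane}}\label{s:plane}

On a disc that meets no first-layer breaking line, a $2$--$n_1$--$n_2$--$1$ NN function is a shallow NN function with $n_2$ neurons. Both bounds rest on this observation. Subsection \ref{ss:upper} assembles many local shallow approximations into one network. Subsection \ref{ss:lower} constructs an interface with so many difficult discs that $n_1$ lines cannot meet them all. We will use Fourier inversion in the polar form
\begin{equation}\label{polar}
v(x)=\int_{S^1}\frac1{2\pi}\int_\R\frac{|\lambda|}2\,\hat v(\lambda\omega)\,e^{i\lambda\omega\cdot x}\,d\lambda\,d\omega .
\end{equation}

\subsection{Upper bounds}\label{ss:upper}

\subsubsection{Local shallow approximation}

The following lemma samples a ridgelet representation \cite{Candes}. Related estimates on Sobolev and Besov classes appear in \cite{MSX,Wang}. We need a version that is linear in the total variation, including when the variation is small.

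\begin{lemma}\label{shallow}
Let $p\ge2$ and $R=2^J$ with $J\ge0$. Suppose that $v$ vanishes outside $[0,1]^2$, $|v|\le1$, and $|Dv|(\R^2)\le V$. Then some shallow NN function $f$ with at most $CVR^{1+2/p}$ neurons satisfies $\|v-f\|_{L^p(\Omega)}^p\le CV/R$.
\end{lemma}

\begin{proof}
Take a real radial function $\phi$ whose Fourier transform is smooth, supported in the unit disc, and equal to $1$ at the origin. Put $\phi_j=4^j\phi(2^j\cdot)$, $v_0=v*\phi_0$, and $v_j=v*(\phi_j-\phi_{j-1})$. We have $\|v\|_1\le V$, $\|v-v*\phi_j\|_1\le CV2^{-j}$, and $\|v*\phi_j\|_\infty\le C$. Therefore
\begin{equation}\label{LP}
\|v_j\|_1+\|v_j\|_2^2\le CV2^{-j},\qquad \Big\|v-\sum_{j=0}^Jv_j\Big\|_p^p\le CV/R.
\end{equation}
Let $H(t)=\max\{0,1-|t|\}$, a combination of three neurons. Its Fourier transform is positive on $[-2,2]$. By \eqref{polar},
\[
v_j(x)=\int_{S^1}\!\int_\R g_j(\omega,t)\,2^jH\big(2^j(\omega\cdot x-t)\big)\,dt\,d\omega,
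\qquad \hat g_j(\omega,\lambda)=\frac{|\lambda|\,\hat v_j(\lambda\omega)}{2\hat H(2^{-j}\lambda)},
\]
where $g_j$ is transformed in $t$, and $\hat g_j=0$ for $|\lambda|>2^j$. Plancherel's theorem gives $\|g_j\|_2^2\le C2^j\|v_j\|_2^2\le CV$. On $[-1,1]$, the function $|\lambda|/(2\hat H(\lambda))$ agrees with a compactly supported Lipschitz function, and hence with the Fourier transform of an integrable function. So $g_j(\omega,\cdot)$ is the convolution of a Radon projection of $v_j$ with a kernel of $L^1$ norm at most $C2^j$. It follows that $\|g_j\|_1\le C2^j\|v_j\|_1\le CV$.

Let $\theta_j=2^{(j-J)/2}R^{-2/p}\le1$. Take a Poisson process on $S^1\times\R$ with intensity $d\nu_j=2^j\theta_j^{-1}(|g_j|+g_j^2)\,d\omega\,dt$, and let $f_j(x)$ be the sum over its points of
\[
w_x(\omega,t)=\theta_j\,\frac{\operatorname{sgn}g_j(\omega,t)}{1+|g_j(\omega,t)|}\,H\big(2^j(\omega\cdot x-t)\big).
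\]
Then $\E f_j=v_j$, $|w_x|\le\theta_j$, and $\int w_x^2\,d\nu_j=\theta_j\kappa_j(x)$, where
\[
\kappa_j(x)=\iint\frac{|g_j|}{1+|g_j|}\,2^jH\big(2^j(\omega\cdot x-t)\big)^2\,dt\,d\omega\le1,
\qquad \int_\Omega\kappa_j\le C\|g_j\|_1\le CV.
\]
Rosenthal's inequality \cite{Rosenthal}, in its form for Poisson sums, yields
\[
\E|f_j(x)-v_j(x)|^p\le C\Big[\Big(\int w_x^2\,d\nu_j\Big)^{p/2}+\int|w_x|^p\,d\nu_j\Big]\le C\theta_j^{p/2}\kappa_j(x).
\]
Integrating and using Minkowski's inequality, we obtain
\[
\E\Big\|\sum_{j=0}^J(f_j-v_j)\Big\|_{L^p(\Omega)}^p\le CV\Big(\sum_{j=0}^J\theta_j^{1/2}\Big)^p\le CV/R.
\]
The expected total number of points is at most $CV\sum_j2^j/\theta_j\le CVR^{1+2/p}$. With positive probability, neither quantity exceeds three times its bound. Together with \eqref{LP}, this proves the lemma for $f=\sum_jf_j$.
\end{proof}

\subsubsection{An adapted grid}

Let $n$ and $R$ be powers of two, and put $h=1/(nR)$. Let $\tilde\chi$ be the approximation in \eqref{pixel} on squares of side $h$, which we call pixels. The measure $\mu=|D\tilde\chi|$ satisfies $\mu(\Omega)\le CP$.

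Choose at most $n-1$ values of $x_1$ that divide $\Omega$ into open vertical strips of $\mu$-measure at most $\mu(\Omega)/n$. Round each value both up and down to a multiple of $h$. Cut $\Omega$ at the rounded values and at all multiples of $1/n$, and do the same for $x_2$. We obtain at most $3n$ open columns and $3n$ open rows, each of width at most $1/n$, and
\begin{equation}\label{light}
\text{every column or row of width greater than $h$ has $\mu$-measure at most $CP/n$.}
\end{equation}
A \emph{cell} is the intersection of a column and a row.

We will write the approximation on each cell as a sum of signed \emph{terms}. Terms of type $1$ depend only on $x_1$, terms of type $2$ depend only on $x_2$, and terms of type $0$ may depend on both. We say that the \emph{load} is at most $m$ if each column carries at most $m$ terms of types $0$ and $1$, and each row carries at most $m$ terms of types $0$ and $2$. The next lemma lets one neuron serve many cells, as in the univariate constructions of \cite{DDFHP,SYZ}.

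\begin{lemma}\label{color}
If the load is at most $m$, the terms can be divided into at most $6m$ classes, each with a single type and sign, such that:
\begin{itemize}
\item[(i)] a class of type $0$ or $1$ has at most one term in each column, and a class of type $0$ or $2$ has at most one term in each row;
\item[(ii)] for each class, some integer-valued grid function $g$ vanishes exactly on the cells of its terms.
\end{itemize}
\end{lemma}

\begin{proof}
Treat the two signs separately. The terms of type $0$ are the edges of a bipartite multigraph between columns and rows, with degrees at most $m$. By K\"onig's edge-coloring theorem, they split into $m$ matchings. For type $1$, number the terms within each column and group equal numbers. For type $2$, do this within each row.

For a class of type $0$ or $1$, let $\pi(i)\ge1$ be the row of its term in column $i$, and set $\pi(i)=0$ if there is none. Take $g=\pi(i)-j$ on the cell in column $i$ and row $j$. Type $2$ is symmetric.
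\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}(a)]
Let $Q$ be a cell with horizontal side $a$ and vertical side $b$. Suppose $a\le b$; otherwise interchange the coordinates. Let $\bar\chi_Q(x_2)$ be the mean of $\tilde\chi$ over the horizontal section of $Q$, and let $v_Q=(\tilde\chi-\bar\chi_Q)\one_Q$.

Each jump of the step function $\bar\chi_Q$ requires a pixel edge in $Q$ across which $\tilde\chi$ jumps. So $\bar\chi_Q$ can be approximated arbitrarily well in $L^p(Q)$ by a constant plus at most $2\mu(Q)/h$ terms $\pm\sigma(\text{affine})$ of type $2$. No such term is needed if $b=h$.

Next we show that
\begin{equation}\label{vQ}
|Dv_Q|(\R^2)\le C\mu(Q).
\end{equation}
On each horizontal section, $|v_Q|$ is at most the number of jumps of $\tilde\chi$ in that section. Hence $\|v_Q\|_1\le a\mu(Q)$, and the trace of $v_Q$ on either vertical side has $L^1$ norm at most $\mu(Q)$. Averaging does not increase the variation, so $|Dv_Q|(Q)\le2\mu(Q)$. The trace on either horizontal side has $L^1$ norm at most $\|v_Q\|_1/b+|Dv_Q|(Q)\le3\mu(Q)$. This proves \eqref{vQ}.

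The cell lies in a square of side $1/n$. Dilating by $n$ and applying Lemma \ref{shallow} with $V=Cn\mu(Q)$, we find $f_Q$ with at most $Cn\mu(Q)R^{1+2/p}$ neurons and
\[
\|v_Q-f_Q\|_{L^p(Q)}^p\le Ch\mu(Q).
\]
If $a=h$, then $v_Q=0$ and we take $f_Q=0$. Regard the neurons of $f_Q$, and one constant per cell, as terms $\pm\sigma(\text{affine})$ of type $0$. By \eqref{light}, the load is at most $m=\lceil C(n+PR^{1+2/p})\rceil$. Let $F$ be equal on each cell to the sum of its terms. Summing the errors and using \eqref{pixel}, we get $\|\chi-F\|_{L^p(\Omega)}^p\le CPh$.

Consider one class from Lemma \ref{color}. An affine function is the sum of a function of $x_1$ and a function of $x_2$. So by (i), a single grid function $u$ agrees on each cell of the class with the affine argument of its term. For $B\ge4\|u\|_\infty$, the function
\[
\sigma(u+Bg)-2\sigma\big(u+B(g-\tfrac14)\big)+\sigma\big(u+B(g-\tfrac12)\big)
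\]
equals $\sigma(u)$ where $g=0$ and vanishes where $|g|\ge1$. Thus $F$ is a combination of at most $18m$ neurons applied to grid functions. Lemma \ref{gridlemma} gives a $2$--$12n$--$18m$--$1$ NN function with $\|\chi-\cN\|_{L^p(\Omega)}^p\le CP/(nR)$. It remains to choose $n$ and $R$ comparable to small multiples of $n_1$ and $(n_2/P)^\gamma$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}(c)]
Use the same grid. Telescoping in both coordinates from the lower left pixel writes $\tilde\chi$ on a cell $Q$ as a constant in $\{0,1\}$ plus terms
\[
\pm\one_{\{x_1\ge s\}},\qquad \pm\one_{\{x_2\ge t\}},\qquad \pm\one_{\{x_1\ge s,\ x_2\ge t\}}
\]
of types $1$, $2$, and $0$. Here $s$ and $t$ are multiples of $h$ interior to the column and the row, respectively. Every nonzero first or mixed difference is adjacent to a jump edge in $Q$, so there are at most $C\mu(Q)/h$ terms. A constant $1$ counts as a term of type $0$, with $(s,t)$ the lower left corner of $Q$. By \eqref{light}, the load is at most $C(n+PR)$.

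Up to sign, the terms in a class of Lemma \ref{color} add up to the indicator function of a set $\{g=0,\ u_1(x_1)\le0,\ u_2(x_2)\le0\}$, where $g,u_1,u_2$ are grid functions. We apply to these three functions the formula used in \cite{CCL} for a convex polytope. As $\delta\downarrow0$, the indicator function is the bounded pointwise limit of
\[
\sigma\Big(1-\frac1\delta\big[\sigma(g)+\sigma(-g)+\sigma(u_1)+\sigma(u_2)\big]\Big).
\]
By Lemma \ref{gridlemma}, $\tilde\chi$ is an $L^p$ limit of NN functions with three hidden layers and $C(n+PR)$ neurons. Take $n$ and $R$ comparable to large multiples of $P\eps^{-1/2}$ and $\eps^{-1/2}$, and use \eqref{pixel}.
\end{proof}

\subsection{Lower bound}\label{ss:lower}

Write $B_r$ for the closed disc of radius $r$ about the origin, and put $D=[-7,7]^2\subset B_{10}$. Since $\sigma(t)=(t+|t|)/2$, a shallow NN function with at most $n$ neurons, $n\ge1$, has the form
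\begin{equation}\label{f}
f=\text{affine}+\sum_ic_i|\ell_i|,
\end{equation}
where the $\ell_i$ are at most $n$ nonconstant affine functions with distinct zero lines.

\subsubsection{Control of arbitrary weights}

The coefficients $c_i$ may be huge when lines nearly coincide. Inverse inequalities that assume separated parameters, such as those in \cite{LMX}, are therefore not applicable. The following crude estimate is enough for us.

\begin{lemma}\label{inverse}
In \eqref{f}, normalize the nonvertical lines as $\ell_i=x_2-s_ix_1-t_i$. If $F\in C^2(\R^2)$ is supported in $[-2,2]\times[-3,3]$, then, summing over those lines,
\[
\Big|\sum_ic_iF(s_i,t_i)\Big|\le Cn^{12}\|F\|_{C^2}\|f\|_{L^1(D)}.
\]
\end{lemma}

\begin{proof}
Assume $\|F\|_{C^2}=1$. For a unit vector $(s,t)$, the set $\{a\in[-1,1]:|sa+t|<\delta\}$ has length at most $C\delta$. Apply this to the directions of all differences of the points $(s_i,t_i)$, and use Chebyshev's inequality. We find $a\in[-1,-\frac12]$ and $a'\in[\frac12,1]$ such that
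\begin{equation}\label{slices}
\int_{-7}^7\big(|f(a,y)|+|f(a',y)|\big)\,dy\le C\|f\|_{L^1(D)}
\end{equation}
and such that the points $z_i=(y_i,y_i')=(s_ia+t_i,\ s_ia'+t_i)$ satisfy
\begin{equation}\label{bilip}
|z_i-z_j|\le Cn^2\min\{|y_i-y_j|,\,|y_i'-y_j'|\}.
\end{equation}
Regard $F$ as a function of $z=(y,y')=(sa+t,\,sa'+t)$. Its $C^2$ norm is at most $C$, and its support lies in $[-5,5]^2$. Choose $\rho\in(5,6)$ at distance at least $c/n$ from all the numbers $\|z_i\|_\infty$. Call $z_i$ \emph{inner} if $\|z_i\|_\infty<\rho$, and \emph{outer} otherwise.

By \eqref{bilip}, the map $y_i\mapsto\partial_yF(z_i)$ extends to a bounded $Cn^2$-Lipschitz function on $\R$. Let $W_1$ be its antiderivative vanishing at $0$. Then $G(z)=F(z)-W_1(y)$ has $C^{1,1}$ norm at most $Cn^2$ on $[-7,7]^2$, and $\partial_yG(z_i)=0$. For inner points, Taylor's formula and \eqref{bilip} give
\begin{align*}
|G(z_j)-G(z_i)-\partial_{y'}G(z_i)(y_j'-y_i')|&\le Cn^6|y_j'-y_i'|^2,\\
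|\partial_{y'}G(z_j)-\partial_{y'}G(z_i)|&\le Cn^4|y_j'-y_i'|.
\end{align*}
Let $W_2$ be the piecewise cubic Hermite interpolant with values $G(z_i)$ and slopes $\partial_{y'}G(z_i)$ at the inner nodes $y_i'$, extended affinely. Its $C^{1,1}$ norm on $[-7,7]$ is at most $Cn^6$. At every inner point,
\begin{equation}\label{split}
W_1(y_i)+W_2(y_i')=F(z_i).
\end{equation}

By \eqref{bilip}, inner and outer points differ by at least $cn^{-3}$ in each coordinate. Multiply $W_1$ and $W_2$ by smooth cutoffs of $C^2$ norm at most $Cn^6$ that are supported in $(-7,7)$, equal $1$ at the inner nodes, and vanish at the outer nodes. Now \eqref{split} holds for all $i$, and $|W_1''|+|W_2''|\le Cn^{12}$. Integration by parts gives
\[
\int f(a,y)W_1''(y)\,dy+\int f(a',y)W_2''(y)\,dy=2\sum_ic_iF(z_i).
\]
The lemma follows from \eqref{slices}.
\end{proof}

Fix a continuous function $\zeta:\R^2\to[0,1]$ that equals $1$ on $B_{1/2}$ and is supported in $B_1$.

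\begin{lemma}\label{trunc}
Let $f$ be as in \eqref{f}. Let $u$ be continuous, with $|u(x)|\le\delta|x|^{-4}$ for $|x|\ge1/2$. If $u$ is orthogonal on $\R^2$ to all affine functions and to every $|\ell_i|$, then
\[
\Big|\int f\zeta u\Big|\le Cn^{12}\delta\,\|f\|_{L^1(D)}.
\]
\end{lemma}

\begin{proof}
The moments of $\zeta u$ of order at most one are $O(\delta)$. So there is an affine function $w$, with coefficients $O(\delta)$, such that $\varphi=\zeta(u-w)$ is orthogonal to affine functions. It suffices to estimate $\int f\varphi$. The difference $e=\varphi-u$ satisfies $|e(x)|\le C\delta(1+|x|)^{-4}$. Also $\int\varphi|\ell_i|=\int e|\ell_i|$, and this integral vanishes if the zero line of $\ell_i$ misses $B_1$.

The lines meeting $B_1$ form a compact set. It is covered by the chart of lines $x_2=sx_1+t$ with $|s|<2$, $|t|<3$, and by the same chart with the coordinates interchanged. Take fixed smooth functions $\pi_1,\pi_2$, compactly supported in these charts, whose sum is $1$ on the compact set. Then
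\[
\int f\varphi=\sum_{k=1}^2\sum_ic_i\,\pi_k(\{\ell_i=0\})\int e|\ell_i|.
\]
The second derivatives of $(s,t)\mapsto\int e(x)|x_2-sx_1-t|\,dx$ are the integrals $2\int x_1^j\,e(x_1,sx_1+t)\,dx_1$, $j=0,1,2$. Hence the product of this function with $\pi_1$ has $C^2$ norm at most $C\delta$, and Lemma \ref{inverse} bounds the sum for $k=1$. The sum for $k=2$ is symmetric.
\end{proof}

\subsubsection{Small discs that no line meets often}

Recall that $q=\max\{p,2\}$, and let $p'$ be the conjugate exponent of $p$.

\begin{lemma}\label{hard}
Let $0<\eta<1/10$, and let $R\ge R_0(p,\eta)$ be an integer. Suppose that $z_1,\dots,z_R\in B_{1/4}$, that the discs $z_k+B_{10/R}$ are disjoint, and that no line meets more than $R^\eta$ of them. Put $r=R^{-1-2\eta}$, and let $\chi$ be the indicator function of $\bigcup_k(z_k+B_r)$. Then every shallow NN function $f$ with $n\le R^{1+2/q-7\eta}$ neurons satisfies
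\[
\|\chi-f\|_{L^p(D)}^p\ge c\,\alpha,\qquad\text{where }\alpha=Rr^2=R^{-1-4\eta}.
\]
\end{lemma}

\begin{proof}
We test $f$ against a sum of bumps centered at the $z_k$. Each bump is split by direction, and most of the pieces are orthogonal to $f$.

\emph{The pieces.} Fix an integer $l\ge7/\eta$. Let $\beta=\Delta^l\beta_0$, where $\beta_0$ is smooth, radial, supported in $B_2$, and a multiple of $|x|^{2l}$ on $B_1$. Normalize it so that $\int_{B_1}\beta=1$. Take a smooth partition of unity $\vartheta_1,\dots,\vartheta_R$ on $S^1$ by even nonnegative functions. We require that each support has measure at most $C/R$, that $j$th derivatives are $O(R^j)$, and that at most two of the functions are nonzero at any point. Define $\beta_\nu$ by
\[
\hat\beta_\nu(\xi)=\vartheta_\nu(\xi/|\xi|)\,\hat\beta(\xi),
\]
so that $\beta=\sum_\nu\beta_\nu$. Since $\hat\beta$ vanishes to order $2l$ at the origin, the derivatives of $\hat\beta_\nu$ of order $2l$ have $L^1$ norm at most $CR^{2l}$. Thus
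\begin{equation}\label{decay}
|\beta_\nu(y)|\le C(R/|y|)^{2l},
\end{equation}
and $\beta_\nu$ is orthogonal to affine functions. Write $\cR v(\omega,t)$ for the integral of $v$ over the line $\omega\cdot x=t$. By the Fourier slice theorem,
\begin{equation}\label{slice}
\cR\beta_\nu(\omega,t)=\vartheta_\nu(\omega)\,b(t),
\end{equation}
where $b=\cR\beta(\omega,\cdot)$ is independent of $\omega$, smooth, supported in $[-2,2]$, and orthogonal to $1$ and $t$. Finally, \eqref{polar} gives
\begin{equation}\label{back}
\beta_\nu(y)=\int_{S^1}\vartheta_\nu(\omega)\Psi(\omega\cdot y)\,d\omega,\qquad |\Psi(t)|\le C(1+|t|)^{-2},
\end{equation}
where $\hat\Psi(\lambda)=|\lambda|\hat b(\lambda)/2$.

\emph{The test function.} Write $f$ as in \eqref{f}. Call a pair $(k,\nu)$ \emph{bad} if the zero line of some $\ell_i$ meets $z_k+B_{2r}$ and has a unit normal $\omega$ with $\vartheta_\nu(\omega)\ne0$. There are at most $2nR^\eta$ bad pairs. Let $I$ be the set of indices $k$ that occur in at most $4nR^{\eta-1}$ bad pairs, so that $\#I\ge R/2$. Set
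\[
\Phi(x)=\sum_{k\in I}\beta\Big(\frac{x-z_k}r\Big),\qquad
\Phi_*(x)=\sum_{k\in I,\ (k,\nu)\text{ bad}}\beta_\nu\Big(\frac{x-z_k}r\Big).
\]
The bumps in $\Phi$ have disjoint supports in $B_{1/2}$. Hence $\int\chi\Phi\ge\alpha/2$ and $\|\Phi\|_{p'}\le C\alpha^{1/p'}$. Suppose that $\|\chi-f\|_{L^p(D)}^p<c\alpha$ with $c$ small. Then
\begin{equation}\label{corr}
\int f\Phi\ge\alpha/4,\qquad \|f\|_{L^p(D)}\le C\alpha^{1/p}.
\end{equation}

By \eqref{slice}, the function $u=\Phi-\Phi_*$ is orthogonal to every $|\ell_i|$. It has at most $R^2$ pieces, so by \eqref{decay} it satisfies the hypotheses of Lemma \ref{trunc} with $\delta=CR^2(Rr)^{2l}\le CR^{-26}$. Since $n\le R^2$ and $\zeta\Phi=\Phi$, that lemma and \eqref{corr} give
\begin{equation}\label{contra}
\alpha/4\le C\alpha^{1/p}\|\Phi_*\|_{L^{p'}(B_1)}+CR^{-2}.
\end{equation}
As $R^{-2}=o(\alpha)$, it remains to show that $\|\Phi_*\|_{L^{p'}(B_1)}=o(\alpha^{1/p'})$ when $R\to\infty$, uniformly in $f$ and the $z_k$.

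\emph{The bad part in $L^2$.} By \eqref{slice}, $\cR\Phi_*$ is a sum of at most $2nR^\eta$ functions $r\vartheta_\nu(\omega)\,b((t-\omega\cdot z_k)/r)$. Each has support of measure at most $Cr/R$, and at most $2R^\eta$ of them are nonzero at any point. Plancherel's theorem in polar coordinates and the Cauchy--Schwarz inequality yield
\begin{equation}\label{L2}
\|\Phi_*\|_2^2\le C\|\cR\Phi_*\|_2\,\|\partial_t\cR\Phi_*\|_2\le CnR^{2\eta-1}r^2
\le CR^{-(1-2/q)-5\eta}\alpha\le CR^{-\eta}\alpha^{2-2/q}.
\end{equation}
If $p\ge2$, then $p'\le2$ and $q=p$, so this is the required estimate.

\emph{The bad part in $L^\infty$.} Fix $x$. At most one center lies within distance $10/R$ of $x$. By \eqref{back} and the definition of $I$, it contributes at most $CnR^{\eta-2}\le CR^{-\eta}$ to $|\Phi_*(x)|$. By \eqref{back}, every other center contributes at most $Cr/|x-z_k|$. A disc of radius $\rho\ge10/R$ is covered by $CR\rho$ strips of half-width $10/R$, so it contains at most $CR^{1+\eta}\rho$ centers. Summing over dyadic distances gives
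\[
\|\Phi_*\|_\infty\le CR^{-\eta}+CrR^{1+\eta}\log R=o(1).
\]
If $p<2$, this and \eqref{L2} give $\|\Phi_*\|_{p'}\le\|\Phi_*\|_2^{2/p'}\|\Phi_*\|_\infty^{1-2/p'}=o(\alpha^{1/p'})$. In both cases \eqref{contra} fails for large $R$.
\end{proof}

\subsubsection{The interface}

We place the discs along a Cantor set that has small intersection with every strip. Random constructions of such sets are studied in \cite{SS}; a simple version suffices here.

\begin{proof}[Proof of Theorem \ref{plane}(b)]
Let $0<\eta<1/10$. For a large integer $A=A(\eta)$, there are $A$ disjoint closed discs of radius $1/A$, with centers in $B_{1/50}$, such that no line meets more than $A^\eta$ of them. To see this, take $2A$ independent uniform points in $B_{1/50}$. Within $B_1$, every strip of half-width $1/A$ is contained in one of a fixed family of $CA^2$ strips of half-width $2/A$. Each strip of the family contains a binomial number of points with bounded mean. With probability tending to $1$, all these numbers are at most $3\log A\le A^\eta$. The expected number of pairs at distance at most $2/A$ is bounded. So for some outcome we can delete those pairs and keep $A$ points.

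Starting from $B_1$, insert a scaled copy of this pattern into each disc repeatedly. Generation $j$ consists of $A^j$ disjoint discs of radius $A^{-j}$, and no line meets more than $A^{\eta j}$ of them. All their centers lie in $B_{1/40}$.

Let $k=A^i$ and $R=A^j\ge R_0$, with $i,j\ge1$, be the least powers such that
\[
k^{1-\eta}\ge2n_1,\qquad R^{1+2/q-7\eta}\ge n_2 .
\]
When a disc of generation $i$ is magnified to $B_{10}$, the centers of its $R$ descendants of generation $i+j$ satisfy the hypotheses of Lemma \ref{hard}. Put the corresponding copy of the small discs of that lemma into each disc of generation $i$, and call the union $E_0$.

Let $\cN$ be a $2$--$n_1$--$n_2$--$1$ NN function. Its first-layer breaking lines meet at most $n_1k^\eta\le k/2$ discs of generation $i$. On each of the others, $\cN$ agrees with a shallow NN function with $n_2$ neurons. Lemma \ref{hard} gives
\begin{equation}\label{E0}
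\|\one_{E_0}-\cN\|_{L^p(B_1)}^p\ge\frac k2\,(10k)^{-2}\,cR^{-1-4\eta}\ge c\,k^{-1}R^{-1-4\eta}.
\end{equation}

It remains to connect $E_0$. Join each center of generation $1,\dots,i+j$ to the center of its parent. The segments have total length at most $A(i+j)$. Their parts outside $E_0$ form a finite connected graph, once crossings are made vertices and each disc of $E_0$ is treated as one vertex. Keep a spanning tree of this graph and thicken it slightly. Together with $E_0$, it forms a Jordan domain with piecewise smooth boundary of length at most $C(i+j)$. The added area can be made arbitrarily small, so \eqref{E0} persists with a smaller $c$.

Finally, shrink $B_1$ by a factor $c/(i+j)$ and move it into $\Omega$. The boundary now has length at most $1$. Affine changes of variables preserve the architecture, so every $\cN$ satisfies
\[
\|\chi-\cN\|_{L^p(\Omega)}^p\ge\frac{c}{kR^{1+4\eta}\log^2(kR)}.
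\]
Here $k\le Cn_1^{1/(1-\eta)}$ and $R\le Cn_2^{1/(1/\gamma-7\eta)}$. Since $\eta$ can be taken arbitrarily small, (b) follows.
\end{proof}

\section{Examples}\label{s:ex}

\subsection{Many small inclusions}

Let $d\ge3$, and let $\Omega_2$ consist of about $\eps^{-(d-1)}$ separated cubes with side of order $\eps$, as in the proof of Theorem \ref{count}. Treating each cube as a convex piece, as in \cite{CCL}, takes about $\eps^{-(d-1)}$ second-layer neurons. Theorem \ref{main} needs only the square root of this number, up to a logarithmic factor, wherever the cubes are placed.

\subsection{Spherical and rough interfaces}

A polytope that approximates a ball up to volume $\eps$ needs on the order of $\eps^{-(d-1)/2}$ faces \cite{Ludwig}. This is therefore the size of the network of \cite{CCL} for a spherical interface. For $d\ge3$, Theorem \ref{main} shows that the same number of neurons, up to a logarithmic factor, serves every interface of finite measure.

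\subsection{Least-squares approximation in the plane}

Let $d=p=2$. Then
\[
N_1(\eps)=\eps^{-2+o(1)},\qquad N_2(\eps)=\eps^{-2/3+o(1)},\qquad N_L(\eps)\asymp\eps^{-1/2}\quad(L\ge3).
\]
The last two statements are in Corollary \ref{cor}. The upper bound for $N_1$ is Lemma \ref{shallow}, applied to $\chi$ extended by zero. The lower bound is Theorem \ref{plane}(b) with $n_1=2$, because $\sigma(x_i)=x_i$ on $\Omega$.

\end{document}
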